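# The Top-K Overlap Under Noise: A Saddle Point Formula for All Overlap Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $K$ best of $N$ objects are selected from noisy scores, only some of the truly best objects are retained. Zuk, Ein-Dor and Domany derived a heuristic saddle point approximation to the distribution of this overlap. We show that their prefactor omits a factor which depends on the overlap and does not tend to one, and we prove a corrected formula. For Gaussian noise and a log-concave score density, its relative error is $O(1/N)$, uniformly up to perfect recovery. If the scores are bounded, this holds for every feasible overlap. The proof rests on a convexity theorem, which shows that the saddle point is unique. Without log-concavity, uniqueness can fail. We also give explicit two-sided bounds which determine the exponent up to logarithmic terms for every $N$, every $K$, arbitrary scores and independent, non-identical noise.

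## 1 Introduction

Many decisions are made by sorting a list and keeping its head. A laboratory follows up its most promising genes, and a committee interviews its highest scoring applicants. Since the scores are measured with error, one wants to know how many of the truly best objects are kept, and how likely it is that this number is unacceptably small. The second question concerns a small probability, so a useful approximation must have a small *relative* error.

Zuk, Ein-Dor and Domany [1] studied the overlap between the true and the observed Top-K-Lists (TKLs). They wrote its distribution as an integral over the selection threshold, and evaluated the integral by the saddle point method [1, eq. 15]. An expansion then gave a Gaussian approximation [1, eq. 16]. Their derivation treats all thresholds as equally likely a priori, presumes a single saddle point, and has no error estimate.

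Several rigorous results are close to this problem. The overlap is a linear statistic of an order sample, and asymptotic normality of such statistics goes back to Rosén [2]. Relative error estimates are known for rank statistics with smooth score functions in a moderate deviation zone [3], and for a single quantile of an i.i.d. sample [4]. Borga, Das, Mukherjee and Winkler [5] proved a large deviation principle for permutations induced by i.i.d. points in the plane. It describes probabilities on the logarithmic scale. Under constraints on pattern densities, they give conditions for a unique optimizer near the typical value, and examples of non-uniqueness. Hall and Miller [6] studied when the top ranks are recovered correctly, and Burda and Kieburg [7] computed the mean overlap for diffusing scores. To our knowledge, no earlier result gives the probability of a macroscopically atypical overlap up to a factor $1+o(1)$.

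This paper gives such a result. For log-concave score densities and Gaussian noise, we prove that the number $M$ of retained objects satisfies

$$P(M=m)=a_Aa_B\,h\,\sqrt{2\pi/J''}\;e^{-J}\,\bigl(1+O(1/N)\bigr).$$

The quantities on the right are explicit and are evaluated at a single threshold. The exponent $J$ is the finite $N$ version of the one in [1]. The factor $h$ is the one missing there, and $a_A,a_B$ keep the formula valid at the ends of the range. We use the classical tilting method [8, 9], in the form developed for Bernoulli variables by Hájek [10]. Stirling corrections like those in $a_A,a_B$ are familiar for the binomial distribution [11].

Section 2 sets up the model. Section 3 proves the finite sample bounds (Theorem 1), the saddle point formula (Theorem 2) and uniqueness of the saddle point (Theorem 3). Section 4 gives examples which show that the error rate is sharp, that $h$ is needed, and that log-concavity cannot be dropped. Section 5 returns to gene selection, and Section 6 lists what remains open.

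## 2 Problem Representation

Let $r_1\ge\dots\ge r_N$ be the true scores, regarded as fixed, and let $1\le K<N$. The true TKL is $A=\{1,\dots,K\}$, and $B$ is its complement. The observed scores $s_i$ are independent, with continuous positive densities $u_i$ on $\mathbb R$. We write $s_{(k)}$ for the $k$-th largest of them, and $M$ for the number of members of $A$ among the $K$ largest. The overlap of [1] is $M/K$. An integer $m$ is *feasible* if $\max(0,2K-N)\le m\le K$.

### 2.1 Tilted selection probabilities

Fix a feasible $m$. The letter $G$ stands for either $A$ or $B$. Put $n_G=|G|$, $m_A=m$ and $m_B=K-m$. For a threshold $x$, let

$$p_i=P(s_i>x),\qquad X_G(x)=\#\{i\in G:s_i>x\},\qquad X=X_A+X_B .$$

Define $x_0$ by $EX(x_0)=K$, and put $m_0=EX_A(x_0)$. This is the typical value of $M$.

For $i\in G$ and $b\in[0,1]$ set

$$D_i=bp_i+(1-b)(1-p_i),\qquad \theta_i=bp_i/D_i .$$

There is a unique $b=b_G(x)$ for which $\sum_G\theta_i=m_G$, and we always use this value. Put $t_G=\ln(b/(1-b))\in[-\infty,\infty]$. With $0\ln0=0$, define

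$$\begin{aligned}I_G(x)&=m_G\ln b+(n_G-m_G)\ln(1-b)-\sum_G\ln D_i\\&=\sup_t\Big\{tm_G-\sum_G\ln\big(1+(e^t-1)p_i\big)\Big\}.\end{aligned}\tag{1}$$

The exponent is $J=I_A+I_B$, and $J_*=J_*(m)=\inf_xJ(x)$. Since the supremum in (1) is attained at $t_G$,

$$I_G'(x)=(2b_G-1)\sum_Gu_i(x)/D_i.\tag{2}$$

This also holds, by direct differentiation, when $b_G\in\{0,1\}$.

For the prefactor, put $V_G=\sum_G\theta_i(1-\theta_i)$, $k_G=\min(m_G,n_G-m_G)$ and $\gamma(k)=k^ke^{-k}/k!$. Define

$$a_G=\gamma(k_G)\sqrt{k_G/V_G},\qquad h=\sum_{i=1}^N\theta_i\,\frac{u_i(x)}{p_i},$$

with $a_G=1$ if $k_G=0$. For $k_G\ge1$, Stirling's formula gives $a_G=(2\pi V_G)^{-1/2}(1+O(1/k_G))$.

Let $\xi_i$ be independent Bernoulli($\theta_i$) variables, and let $Q_G=P(\sum_G\xi_i=m_G)$. For every $H\subseteq G$ of size $m_G$,

$$\prod_Hp_i\prod_{G\setminus H}(1-p_i)=e^{-I_G}\prod_H\theta_i\prod_{G\setminus H}(1-\theta_i).\tag{3}$$

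Summing over $H$ gives $P(X_G(x)=m_G)=e^{-I_G}Q_G$.

### 2.2 The large N regime

From Section 3.3 on we use the model of [1], in which $s_i=r_i+Z_i$ with i.i.d. $N(0,\sigma^2)$ noise. We rescale so that $\sigma=1$. Thus $p_i=\Phi(r_i-x)$ and $u_i=\varphi(r_i-x)$, where $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density.

We assume that $K/N\to\alpha\in(0,1)$ and that the empirical distribution of the scores converges weakly to a probability measure $q$. No rate of convergence is required. Let $q_A$ be the upper part of $q$, of mass $\alpha$, and let $q_B=q-q_A$. Put $f_{\min}=\max(0,2-1/\alpha)$ and $f_0=\lim m_0/K\in(f_{\min},1)$.

A sequence of feasible $m$ is *admissible* if $m/K\to f$, and either $f>f_{\min}$ or the scores are bounded uniformly in $N$. Define $j_G(x)$ by (1), with $\sum_G$ replaced by $\int dq_G$, and $m_G,n_G$ replaced by the limits of $m_G/N,n_G/N$. Put $j=j_A+j_B$.

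The three saddle point equations [1, eq. 14] are the two equations for $b_A,b_B$ together with $j'(x)=0$. The variables $e^{-\mathrm i(y+z)}$ and $e^{-\mathrm iy}$ used there are our $e^{-t_A}$ and $e^{-t_B}$.

## 3 Analytical Solution

The letters $c,C$ denote positive constants. They are absolute in Section 3.2. Later they may depend on the sequence of problems, but not on $N$.

### 3.1 Bounds for every N

**Theorem 1.** *For all $N$, $K$, all densities $u_i$ as above and every feasible $m$,*

$$\frac{e^{-J_*}}{1+12(K-m)}\le P(M=m)\le(1+J_*)\,e^{-J_*}.$$

*The upper bound also holds for $P(M\le m)$ if $m\le m_0$, and for $P(M\ge m)$ if $m\ge m_0$.*

*Proof.* If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [12]. Add an independent uniform variable on $(-\frac12,\frac12)$ to $\sum_G\xi_i$. The result has variance $V_G+\frac1{12}$ and a density bounded by $Q_G$. A density bounded by $Q_G$ has variance at least $1/(12Q_G^2)$, so $Q_G\ge(1+12V_G)^{-1/2}$. Both $V_A$ and $V_B$ are at most $K-m$. Hence, for every $x$,

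$$P(M=m)\ge P\big(X_A(x)=m,\ X_B(x)=K-m\big)\ge\frac{e^{-J(x)}}{1+12(K-m)}.\tag{4}$$

This proves the lower bound.

Now let $m\le m_0$. Define $I_A^-$ and $I_B^+$ by restricting the supremum in (1) to $t\le0$ and to $t\ge0$, respectively. Then $I_A^-$ is nonincreasing in $x$ and $I_B^+$ is nondecreasing.

Define $x_G\in[-\infty,\infty]$ by $EX_G(x_G)=m_G$. Since $m\le m_0$, we have $x_B\le x_0\le x_A$. On $[x_B,x_A]$ we have $I_A^-+I_B^+=J$. Moreover, $I_A^-$ vanishes from $x_A$ upward and $I_B^+$ vanishes from $x_B$ downward. By monotonicity, $I_A^-+I_B^+\ge J_*$ everywhere.

Let $Y_A$ be the $(m+1)$-th largest observed score in $A$, and $Y_B$ the $(K-m)$-th largest in $B$. Chernoff's bound gives

$$P(Y_A\le x)\le e^{-I_A^-(x)},\qquad P(Y_B>x)\le e^{-I_B^+(x)}.$$

Apply the probability integral transform to $Y_A$ and $Y_B$. It gives independent standard exponential variables $E_1,E_2$ with $I_A^-(Y_A)\le E_1$ and $I_B^+(Y_B)\le E_2$. If $M\le m$, then $Y_A<Y_B$, and so

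$$E_1+E_2\ge I_A^-(Y_A)+I_B^+(Y_A)\ge J_*.$$

The event $E_1+E_2\ge J_*$ has probability $(1+J_*)e^{-J_*}$. For $m\ge m_0$, exchange the roles of $A$ and $B$. ∎

### 3.2 The overlap and the threshold

We need a local estimate which remains accurate when the mean of a Bernoulli sum is close to an end of its range.

**Lemma 1.** *Let $W=\sum_{i=1}^n\xi_i$ be a sum of independent Bernoulli($\theta_i$) variables, $0<\theta_i<1$, with integer mean $m$ and variance $V$. Put $k=\min(m,n-m)$. Then $P(W=m)\le CV^{-1/2}$, and*

$$\big|P(W=m)-\gamma(k)\sqrt{k/V}\big|\le C(k-V)V^{-5/2},\tag{5}$$

$$\big|P(\xi_i=1,W=m)-\theta_iP(W=m)\big|\le C\theta_i(1-\theta_i)V^{-3/2}.\tag{6}$$

*Proof.* Replacing each $\xi_i$ by $1-\xi_i$ if necessary, assume $k=m$. Then $k-V=\sum\theta_i^2$.

Let $W'$ be any sum of independent Bernoulli and Poisson variables with parameters in $(0,1)$. Let $v$ be its variance and $\chi$ the characteristic function of $W'-EW'$. On $[-\pi,\pi]$ we have $|\chi(\omega)|\le e^{-v(1-\cos\omega)}\le e^{-cv\omega^2}$. Fourier inversion gives the first claim.

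Near zero, $\ln\chi=-v\omega^2/2-\mathrm i\kappa\omega^3/6+O(v\omega^4)$ with $|\kappa|\le v$. Suppose $v\ge3/4$. Exponentiating for small $|\omega|$, and using the preceding bound elsewhere, we get

$$\chi(\omega)=e^{-v\omega^2/2}(1-\mathrm i\kappa\omega^3/6)+O\big((v\omega^4+v^2\omega^6)e^{-cv\omega^2}\big).$$

Write $\langle F\rangle=\frac1{2\pi}\int_{-\pi}^\pi F\chi\,d\omega$. It follows that

$$\langle\omega\rangle=O(v^{-3/2}),\qquad\langle\omega^2\rangle=\frac{v^{-3/2}}{\sqrt{2\pi}}+O(v^{-5/2}),\qquad\langle\omega^3\rangle=O(v^{-5/2}).$$

Also $\int_{-\pi}^\pi\omega^{2l}|\chi|\,d\omega=O(v^{-l-1/2})$ for $l=1,2$.

For (6), take $W'=W-\xi_i$. The difference to be bounded equals

$$\theta_i(1-\theta_i)\,\big[P(W'=m-1)-P(W'=m)\big].$$

If $V<1$, the claim is immediate. Otherwise $v\ge3V/4$, and the bracket is $\langle e^{\mathrm i\omega(1-\theta_i)}-e^{-\mathrm i\omega\theta_i}\rangle=O(V^{-3/2})$.

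For (5) we use Lindeberg's method, replacing the $\xi_l$ one at a time by Poisson($\theta_l$) variables. After $l$ steps, let $P_l$ be the probability that the sum equals $m$, and let $V_l=V+\sum_{i\le l}\theta_i^2$ be its variance. Thus $P_n=\gamma(k)$ and $V_n=k$. The centered Poisson and Bernoulli characteristic functions differ by

$$e^{-\mathrm i\omega\theta}\big(e^{\theta z}-1-\theta z\big)=\theta^2\big(-\omega^2/2+c_\theta\omega^3+O(\omega^4)\big),\qquad z=e^{\mathrm i\omega}-1,$$

with $|c_\theta|\le C$.

Suppose $V\ge1$, and let $W'$ consist of the summands other than the $l$-th. Its variance satisfies $v\ge3V/4$ and $v\le V_{l-1}\le V_l\le v+1$. Therefore

$$\begin{aligned}P_l-P_{l-1}&=-\frac{\theta_l^2\,v^{-3/2}}{2\sqrt{2\pi}}+O(\theta_l^2V^{-5/2})\\&=(2\pi V_l)^{-1/2}-(2\pi V_{l-1})^{-1/2}+O(\theta_l^2V^{-5/2}).\end{aligned}$$

Summing over $l$,

$$P(W=m)=\gamma(k)+(2\pi)^{-1/2}(V^{-1/2}-k^{-1/2})+O\big((k-V)V^{-5/2}\big).$$

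Now $(2\pi)^{-1/2}=\gamma(k)\sqrt k+O(1/k)$ and $0\le V^{-1/2}-k^{-1/2}\le(k-V)V^{-3/2}$. As $k\ge V$, this gives (5).

If $V<1$, use $P_l-P_{l-1}=O(\theta_l^2)$ instead. Then $P(W=m)$ and $\gamma(k)\sqrt{k/V}$ are both within $C(k-V)V^{-3/2}$ of $\gamma(k)$, which again gives (5). ∎

Define the density $\pi_m$ by $P(M=m,\ s_{(K)}\in dx)=\pi_m(x)\,dx$.

**Proposition 1.** *For all $N$, $K$, all densities $u_i$, every feasible $m$ and every $x$,*

$$\left|\frac{\pi_m(x)}{a_Aa_B\,h\,e^{-J}}-1\right|\le C\sum_{G:\,k_G\ge1}\left[\frac{k_G-V_G}{V_G^2}+\frac1{hV_G}\sum_G\theta_i(1-\theta_i)\frac{u_i}{p_i}\right].$$

*Proof.* Sum over the selected set and over its member $i$ whose score lies at $x$. That member contributes $u_i$ in place of $p_i$. By (3), we have exactly

$$\pi_m(x)=e^{-J}\sum_{i=1}^N\frac{u_i}{p_i}\,P\Big(\xi_i=1,\ \sum_A\xi_l=m_A,\ \sum_B\xi_l=m_B\Big).$$

The two groups are independent. If $k_G\ge1$, then $a_G\asymp V_G^{-1/2}$ and $Q_G\le Ca_G$. Use (6) to replace the probability by $\theta_iQ_AQ_B$, and then (5) to replace $Q_G$ by $a_G$. A group with $k_G=0$ is deterministic and contributes no error. ∎

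### 3.3 The saddle point formula

We now adopt the assumptions of Section 2.2.

**Theorem 2.** *Let the sequence $m$ be admissible.*

*(a) For every $q$ and every sufficiently large fixed $L$,*

$$P(M=m)=\big(1+O(1/N)\big)\int_{-L}^La_Aa_B\,h\,e^{-J}\,dx.$$

*(b) Suppose that $j$ has a unique minimizer, and that $j''>0$ there. Then $J$ has a unique minimizer $x_*$ for large $N$, and*

$$P(M=m)=\left[a_Aa_B\,h\,\sqrt{2\pi/J''}\;e^{-J}\right]_{x=x_*}\big(1+O(1/N)\big).\tag{7}$$

The tilts $t_G$ diverge as $m$ approaches an end of its range. The next lemma shows that, in terms of $b_G$, nothing degenerates there.

**Lemma 2.** *Fix $L$. For large $N$, the following hold uniformly on $[-L,L]$.*

1. *The right side of Proposition 1 is $O(1/N)$.*
2. *$J=O(N)$. For each order $\ge1$, the derivatives of $J/N$, $\ln h$ and $\ln a_G$ are bounded.*
3. *$J/N$ converges to $j$, together with its first two derivatives.*

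*Proof.* We first show that $D_i\ge c$ for all $i$. Let $\mu_G=\lim m_G/n_G$. Suppose $b_G(x_N)\to0$ along a subsequence, with $|x_N|\le L$. Then $\theta_i\to0$ uniformly over bounded scores, and tightness forces $\mu_G=0$. Likewise $b_G(x_N)\to1$ forces $\mu_G=1$. So if $0<\mu_G<1$, then $D_i\ge\min(b,1-b)\ge c$.

If $\mu_G=0$, then $1-b\ge c$. By admissibility, either $G=B$ or all scores are bounded. As $r_{K+1}$ is bounded, the scores in $G$ are bounded above in both cases. Hence $D_i\ge(1-b)(1-p_i)\ge c$. The case $\mu_G=1$ is symmetric.

Next put

$$T_1=\frac1N\sum_G\frac{p_i}{D_i},\qquad T_0=\frac1N\sum_G\frac{1-p_i}{D_i},\qquad S=\frac1N\sum_G\frac{p_i(1-p_i)}{D_i^2}.$$

These are at least $c$, by tightness and $D_i\le1$. They and their partial derivatives in $(x,b)$ are bounded, because $D_i\ge c$ and all derivatives of $\Phi$ are bounded. Direct calculation gives

$$m_G=NbT_1,\qquad n_G-m_G=N(1-b)T_0,\qquad V_G=Nb(1-b)S,\qquad\partial_b(bT_1)=S.$$

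By implicit differentiation, $b_G(x)$ has bounded derivatives of each order. By (2), so does $J/N$. Since $b\asymp m_G/N$ and $1-b\asymp(n_G-m_G)/N$, formula (1) gives $J=O(N)$.

We have $h=\sum_Gb_G\sum_{i\in G}u_i/D_i$. One of the groups has $m_G\ge K/2$, and hence $b_G\ge c$. So $h\asymp N$, and $\ln h$ has bounded derivatives.

Suppose $1\le k_G=m_G$; the case $k_G=n_G-m_G$ is symmetric. Then $1-b\ge c$. The ratio $k_G/V_G=T_1/((1-b)S)$ is therefore bounded above and below, and has bounded derivatives. This proves item 2.

For item 1, observe that

$$k_G-V_G=\sum_G\theta_i^2\le CNb^2\le CV_G^2/N,$$

$$\sum_G\theta_i(1-\theta_i)\frac{u_i}{p_i}=b(1-b)\sum_G\frac{(1-p_i)u_i}{D_i^2}\le CV_G,$$

and recall that $h\asymp N$.

For item 3, let $x_N\to x$. All the averages above have bounded continuous summands, and $N^{-1}\sum_G\delta_{r_i}\to q_G$ weakly. So every limit point of $b_G(x_N)$ solves the limiting equation for $b$, whose solution is unique. Convergence of $J/N$, $J'/N$ and $J''/N$ follows from (1), (2) and the derivative of (2). At an endpoint, the term $(m_G/N)\ln b$ or its mirror image tends to zero, because $b\asymp m_G/N$. ∎

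*Proof of Theorem 2.* Let $\delta=\min(\alpha,1-\alpha)/3$. Choose $R$ so that, for large $N$, at most $\delta N$ scores lie outside $[-R,R]$. A union bound over subsets gives, for $x\ge R$,

$$P(X(x)\ge K)+P(X(-x)\le K)\le2^{N+1}\Phi(R-x)^{\delta N}.\tag{8}$$

By Lemma 2, $J(0)\le C_0N$ for some $C_0$. Put $C_1=C_0+1$ and take $L$ large. Then (8) gives $P(|s_{(K)}|>L)\le e^{-C_1N}$. Combined with the second inequality in (4), it also gives $J(x)\ge C_1N$ for $|x|\ge L$.

Theorem 1 gives $P(M=m)\ge e^{-C_0N}/(1+12K)$. So the event $|s_{(K)}|>L$ contributes an exponentially small fraction of $P(M=m)$. Integrating Proposition 1 over $[-L,L]$ and using item 1 of Lemma 2 proves (a).

Under the hypothesis of (b), item 3 shows that $J''\ge cN$ on a fixed neighborhood of the minimizer of $j$, and that $J\ge J_*+cN$ outside it. Thus $x_*$ is unique. Put $x=x_*+y/\sqrt N$. By item 2, for $|y|\le N^{1/6}$ the integrand divided by its value at $x_*$ is

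$$e^{-J''(x_*)y^2/2N}\Big(1+\frac{c_1y+c_3y^3}{\sqrt N}+O\Big(\frac{1+y^6}N\Big)\Big),$$

with bounded coefficients $c_1,c_3$. The odd terms integrate to zero, and the remaining $y$ contribute $O(e^{-cN^{1/3}})$. This proves (7). ∎

### 3.4 Uniqueness of the saddle point

It remains to verify the hypothesis of Theorem 2(b). This does not follow from the convexity of Legendre transforms, which concerns the variable $m$ and not $x$. Section 4.3 shows that the hypothesis can fail.

**Theorem 3.** *Suppose that $q$ has a log-concave density. For every admissible sequence, $j''(x)>0$ for all $x$, and $j$ has exactly one critical point. Consequently, for every $\epsilon>0$, formula (7) holds uniformly over all feasible $m$ with $m/K\ge f_{\min}+\epsilon$. If the scores are uniformly bounded, it holds uniformly over all feasible $m$.*

The key step is a weighted variance inequality, in the spirit of Brascamp and Lieb [13]. Fix $z_0\in\mathbb R$ and write

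$$\psi(z)=\ln(1+e^z),\qquad\lambda=\varphi/\Phi,\qquad\eta(r)=\psi'(z_0+\ln\Phi(r)),\qquad\rho=\eta(1-\eta).$$

Then $\lambda>0$, $\lambda'<0$ and $\eta'=\rho\lambda>0$.

**Lemma 3.** *For every log-concave function $g$ with $0<\int g<\infty$, there is an $\ell>0$ such that*

$$\mathcal E(\ell):=\int\big[-\eta\lambda'-\rho(\lambda-\ell)^2\big]g\,dr\ \ge0.$$

*Proof.* The bracket equals $\ell\rho(\lambda-\ell)-(\eta(\lambda-\ell))'$. The function $\eta(\lambda-\ell)$ is bounded, and $g$ has bounded variation and vanishes at infinity. Integration by parts gives

$$\mathcal E(\ell)=\ell\int\rho(\lambda-\ell)g\,dr+\int\eta(\lambda-\ell)\,dg,\tag{9}$$

where $dg$ is the Stieltjes measure of $g$, including any jumps at the ends of its support.

Define $v_1$ by $\lambda(v_1)=\int\rho\lambda g\big/\int\rho g$. Since $\lambda$ is strictly decreasing, $v_1$ lies in the interior of the support of $g$. Let $v_2$ be a mode of $g$.

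*Case $v_1\le v_2$.* Take $\ell=\lambda(v_2)$. Since $\ell\le\lambda(v_1)$, the first term of (9) is nonnegative. Both $\lambda-\ell$ and $dg$ are nonnegative to the left of $v_2$ and nonpositive to its right, and $\lambda-\ell$ vanishes at $v_2$. So the second term is nonnegative too.

*Case $v_1>v_2$.* Take $\ell=\lambda(v_1)$, so that $\int\rho(\lambda-\ell)g=0$. Let $\beta\ge0$ be minus the right derivative of $\ln g$ at $v_1$. The log-concave function $e^{\beta r}g(r)$ has a mode at $v_1$. Hence the measure $dg+\beta g\,dr$ has the same sign as $\lambda-\ell$ on each side of $v_1$. Using this, and then $\eta=\rho/(1-\eta)$, we obtain

$$\begin{aligned}\mathcal E(\ell)&\ge-\beta\int\eta(\lambda-\ell)g\,dr\\&=\beta\int\rho\,(\ell-\lambda)\Big[\frac1{1-\eta}-\frac1{1-\eta(v_1)}\Big]g\,dr.\end{aligned}$$

The factor $\ell-\lambda$ and the bracket are both increasing, and both vanish at $v_1$. The integral is therefore nonnegative. ∎

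*Proof of Theorem 3.* The density $g$ of $q_G$ is the restriction of a log-concave function to a half-line, so it is log-concave. We show that $j_G''>0$. By translation it suffices to do so at $x=0$.

If $b_G\in\{0,1\}$, then $j_G(x)=-\int\ln\Phi(\pm(r-x))\,g\,dr$, and the claim follows from $(\ln\Phi)''<0$.

If $t_G(0)=0$, then (2) gives $j_G''(0)=4b_G'(0)\int\varphi g$. This is positive, since $b_G'=-b\,\partial_xT_1/S$ and $\partial_xT_1<0$ at $b=1/2$.

Reflection of the scores, with $\theta$ replaced by $1-\theta$, changes the sign of $t_G$. So we may assume $0<t_G(0)<\infty$, and write $t_G(0)=\psi(z_0)$. Let $\mu=\lim m_G/N>0$, and take $\ell$ from Lemma 3. Inserting $t=\psi(z_0+\ell x)$ in the limiting form of (1) gives

$$j_G(x)\ge\mu\,\psi(z_0+\ell x)-\int\psi\big(z_0+\ell x+\ln\Phi(r-x)\big)\,g(r)\,dr,$$

with equality at $x=0$. Both sides are smooth. Comparing second derivatives at zero,

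$$j_G''(0)\ge\mu\,\psi''(z_0)\,\ell^2+\mathcal E(\ell)>0.$$

The proof of Theorem 2 shows that $j(x)>j(0)$ for large $|x|$. Hence $j$ has exactly one critical point, and (7) holds for every admissible sequence.

Finally, suppose that $N$ times the relative error were unbounded over one of the stated ranges. We could then choose a subsequence on which it diverges and $m/K$ converges. Such a subsequence is admissible, which contradicts (7). ∎

### 3.5 The Gaussian approximation and the reliability

We record two consequences. In their proofs $m$ is allowed to be real. For $f_{\min}<f<1$, the proof of Lemma 2 bounds derivatives jointly in $(x,m/N)$, and $a_G$ may be replaced by $(2\pi V_G)^{-1/2}$.

The first consequence is a local form of [1, eq. 16], valid for every $q$. Put

$$U_G=\sum_Gu_i(x_0),\qquad V_G^0=\operatorname{Var}X_G(x_0),\qquad\Sigma^2=\frac{U_B^2V_A^0+U_A^2V_B^0}{(U_A+U_B)^2}.$$

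**Corollary 1.** *Uniformly over integers $m$ with $d=m-m_0$ satisfying $|d|\le N^{2/3}$,*

$$P(M=m)=\frac{e^{-d^2/2\Sigma^2}}{\sqrt{2\pi}\,\Sigma}\Big(1+O\big(N^{-1/2}+|d|^3/N^2\big)\Big).$$

*Proof.* At $f=f_0$, the nonnegative function $j$ vanishes only at $\lim x_0$. Taylor's formula gives

$$J(x_0+y)=\frac{(d+U_Ay)^2}{2V_A^0}+\frac{(U_By-d)^2}{2V_B^0}+O\big(N(|y|+|d|/N)^3\big).$$

So Theorem 2(b) applies, with $x_*-x_0=O(|d|/N)$ and $J_*=d^2/2\Sigma^2+O(|d|^3/N^2)$. At $(x_0,m_0)$ we have $h=U_A+U_B$ and $J''=\sum_GU_G^2/V_G^0$, so the prefactor there is $(2\pi\Sigma^2)^{-1/2}$. Moving to $(x_*,m)$ changes its logarithm by $O(|d|/N)$, which is within the stated error. ∎

The second consequence gives the probability that the overlap falls below a prescribed level.

**Corollary 2.** *Let $q$ have a log-concave density, and let $m/K\to f\in(f_{\min},f_0)$. With the tilts evaluated at $x_*$,*

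$$P(M\le m)=\frac{P(M=m)}{1-e^{t_A-t_B}}\big(1+O(1/N)\big).$$

*Proof.* By (1), $J_*'(m)=t_A-t_B$. Since $J''\ge cN$ at $x_*$, we have $J_*''=O(1/N)$, and the logarithm of the prefactor in (7) has $m$-derivative $O(1/N)$.

In the limiting problem, (2) shows that at the saddle point the tilts have opposite signs or both vanish. If $t_A\ge0\ge t_B$, then $x_A\le x_B$, in the notation of the proof of Theorem 1. This is impossible for $f<f_0$. Hence $J_*'\le-c$ on $[m-\epsilon N,m]$ for some $\epsilon>0$.

For integers $0\le l\le\epsilon N$, formula (7) now gives

$$\left|\frac{P(M=m-l)}{P(M=m)}-e^{l(t_A-t_B)}\right|\le\frac{C(1+l^2)e^{-cl}}N.$$

Sum over $l$. By Theorem 1, $P(M<m-\epsilon N)$ is exponentially smaller than $P(M=m)$. ∎

## 4 Examples

### 4.1 Equal scores

Let all scores be equal and $m=K$. Then $P(M=K)=1/\binom NK$. With $\alpha_N=K/N$, formula (7) gives

$$\sqrt{2\pi N\alpha_N(1-\alpha_N)}\;\alpha_N^K(1-\alpha_N)^{N-K}.$$

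This is Stirling's approximation. Its relative error is asymptotic to $\frac1{12}\big(\frac1K+\frac1{N-K}-\frac1N\big)$. The rate $O(1/N)$ in (7) therefore cannot be improved.

### 4.2 The threshold factor

The distribution in [1, eqs. 9–10] is proportional to

$$\Gamma_m=\int P\big(X_A(x)=m,\ X_B(x)=K-m\big)\,dx.$$

Let $\Delta=s_{(K)}-s_{(K+1)}$. Exactly $K$ scores exceed $x$ when $x$ lies in this gap, so $\Gamma_m=E[\Delta\,\mathbf 1_{\{M=m\}}]$. Thus those equations describe the law of $M$ *biased by the size of the gap*.

The integrand is $e^{-J}Q_AQ_B$, and (8) controls the integral outside $[-L,L]$. So the proof of Theorem 2(b) shows that $\Gamma_m$ is given by (7) without the factor $h$. Therefore

$$\frac{P(M=m)}{\Gamma_m/\sum_l\Gamma_l}=h(x_*)\,E\Delta\,\big(1+O(1/N)\big).\tag{10}$$

The factor $E\Delta$ does not depend on $m$, but $h(x_*)$ does. Take $\alpha=1/2$ and any symmetric log-concave density $q$, for instance a centered Gaussian. Then $j$ is even, so its minimizer is $0$. Let $\theta(r)$ be the limiting tilted probability in group $A$. By symmetry,

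$$\frac{h(x_*)}N\to\int_0^\infty\varphi(r)\left[\frac{\theta(r)}{\Phi(r)}+\frac{1-\theta(r)}{\Phi(-r)}\right]q(r)\,dr.$$

Now $\theta(r)$ increases strictly with $f$, and $\Phi(r)>\Phi(-r)$ for $r>0$. So the limit decreases strictly with $f$. The ratio (10) can tend to one for at most one admissible value of $f$.

The discrepancy can be arbitrarily large. For scores equally spaced in $[-R,R]$, the ratio (10) at $f=0$, divided by its value at $f=1$, tends to

$$\frac{-\ln(2\Phi(-R))}{\ln(2\Phi(R))}.$$

This grows like $R^2/(2\ln2)$.

### 4.3 Several saddle points

Take $\alpha=1/2$. Let $q_A=\frac12[\epsilon\delta_1+(1-\epsilon)\delta_R]$ with $\epsilon=\varphi(R)$, and let $q_B$ be its mirror image. Choose $f$ so that $t_A(0)=-\ln4$. Put

$$\Psi(x,t)=\int\ln\big(1+(e^t-1)\Phi(r-x)\big)\,dq_A(r).$$

Differentiating (1) twice gives $j_A''=\Psi_{xt}^2/\Psi_{tt}-\Psi_{xx}$. At $(0,-\ln4)$, as $R\to\infty$,

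$$\Psi_{xx}=\big(\tfrac32+o(1)\big)R\varphi(R),\qquad\Psi_{xt}=O(\varphi(R)),\qquad\Psi_{tt}\ge c\,\varphi(R).$$

The first estimate comes from the atom at $R$, and the last from the atom at $1$. Hence $j''(0)=2j_A''(0)<0$ for large $R$.

The function $j$ is even, so $0$ is a critical point, but it is a strict local maximum. The minimizers come in pairs $\pm x$. The saddle point equations thus have at least three solutions, and the symmetric one gives the wrong exponent. By continuity, the same happens when the atoms are replaced by narrow smooth bumps. Theorems 1 and 2(a) remain valid in this example.

## 5 An Application to Gene Selection

In [1], genes are scored by their Fisher-transformed correlation with the outcome. The noise is modeled as independent and Gaussian, with variance $1/(n-3)$ for $n$ patients, and $q$ is fitted by a Gaussian. This $q$ is log-concave. Within that model, Theorem 3 gives the probability of every overlap bounded away from $f_{\min}$, including perfect recovery. Corollary 2 gives the probability of missing a target overlap below the typical one.

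Theorem 1 gives a guarantee with no asymptotics. Suppose that an overlap of at least $1-\epsilon$ is required with probability at least $1-\delta$. Let $m=\lceil(1-\epsilon)K\rceil-1$, and assume that $m$ is feasible and $m\le m_0$. For given true scores, the requirement is met if

$$J_*-\ln(1+J_*)\ge\ln(1/\delta),$$

and it fails if

$$J_*+\ln\big(1+12(K-m)\big)<\ln(1/\delta).$$

Neither correction term involves the number of genes explicitly, so the criterion is also useful for $K\ll N$. It allows the noise level to vary between genes. It also covers ranking by absolute values, as done in [1], since $\ln|s_i|$ has a continuous positive density and gives the same ranking.

## 6 Discussion

We have determined the distribution of the TKL overlap with relative error $O(1/N)$. The exponent found in [1] is correct when the minimizing saddle point is used. Its prefactor must be multiplied by the ratio (10), which accounts for the spacing of the observed scores at the threshold. Log-concavity of the score density guarantees that there is only one saddle point.

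Some questions remain. Formula (7) is proved for fixed $\alpha$ and a fixed noise level, and its error constant is not explicit. For $K=o(N)$, or for unbounded scores at the lowest overlaps, we have only Theorem 1 and Proposition 1. We have not treated Kendall's $\tau$, the other similarity measure of [1]. Finally, all our arguments use independence of the noise, and correlated noise would require a substitute for the identity (3).
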